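\documentclass[12pt]{article}

\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}{\backslash}
\newcommand{\Int}{{\rm int\,}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{The number of cone rankings for multivariate ordered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds are proved for the number of rankings, ties allowed, which the cone location depth can produce for one set of $N$ distinct points in $\R^d$ when the ordering cone varies over all closed convex pointed cones with non-empty interior. The maximum over all data sets is of order $N^4$ for $d=2$ and of order $\sqrt N\,N!/(2\ln 2)^N$ for $d=3$. For each fixed $d \geq 4$, it is determined up to a factor $O(N^2\log N)$. If $d \geq 3$ and a given cone may only be narrowed slightly, the maximum is found exactly. It is attained by data which the given cone orders totally.
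\end{abstract}

\section{Introduction}

Data sets are constructed whose ranking by the cone location depth depends very strongly on the ordering cone, and it is shown that this dependence cannot be much stronger. The cone location depth is the empirical version of the lower cone distribution function of Hamel and Kostner \cite{HK18}. It assigns to a data point the lowest rank which the point receives under a weighted sum with weights from the dual cone. Its use in multi-criteria decision making is studied in \cite{HK24, Kostner20}.

In \cite{HK21}, Hamel and Kostner give an algorithm for the bivariate cone location depth. They single out two dimensions because a planar cone is described by two rays, whereas a cone in $\R^3$ can have any number of facets. They also note that their ranking of students depends on the choice of the cone, and they suggest choosing the cone for a hurricane scale from historical data \cite[Examples 5.5 and 5.3]{HK21}. This raises the question how much is decided by that choice: how many rankings can be obtained from the same $N$ data points?

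If the cone is a halfspace, there is only one weighted sum, and the answer is due to Cover \cite{Cover67}: the maximal number of strict rankings is of order $N^{2d-2}$. Similar counts are known for positional voting rules \cite{Saari92} and for sums of distances to a fixed number of points \cite{ADKZ23}. We know of no earlier count for the cone location depth.

The following answers are obtained for distinct data points and closed convex pointed cones with non-empty interior. In the plane, the maximal number of rankings is of order $N^4$. Thus, the algorithm of \cite{HK21} can list all of them by examining $O(N^4)$ cones, and this order cannot be improved. One more criterion raises the maximum to the order $\sqrt N\,N!/(2\ln 2)^N$, which is a share of order $\sqrt N\,2^{-N}$ of all rankings with ties allowed. For suitable data, this many rankings already arise from cones arbitrarily close to any prescribed one, such as $\R^3_+$. Further criteria add comparatively little: for fixed $d \geq 4$, the maximum exceeds the trivariate one by a factor between $\Omega(N^{\max\{d-5,0\}})$ and $O(N^{d-3}\log N)$.

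The constructions allow each data point to be lowered without changing the order of the others. The upper bounds rest on a converse: for almost all rankings the dual cone has many such separate directions, and this forces it to meet one of a bounded number of subspaces of codimension two.

Section \ref{SecOrders} fixes the notation for vector orders. Section \ref{SecRankings} contains the definitions, the two theorems and some counting results. The constructions are given in Section \ref{SecLower} and the upper bounds in Section \ref{SecUpper}. Examples follow in Section \ref{SecEx}.

\section{Vector orders and weights}
\label{SecOrders}

A cone $C \subseteq \R^d$ is called {\em proper} if it is closed, convex and pointed and has non-empty interior. It generates the order $y \leq_C z \Leftrightarrow z-y \in C$. Its dual cone
\[
C^+ = \{w \in \R^d \mid \forall z \in C \colon w^\top z \geq 0\}
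\]
is proper as well, and $C^{++} = C$. The interior of $C^+$ consists of those $w$ which are positive on $C\bs\{0\}$. A vector $w$ used in this way is called a {\em weight}, and $w^\top x$ is the {\em score} of $x$.

\medskip {\bf Standing assumption.} The dimension $d \geq 2$ is fixed, the data points $x^1, \ldots, x^N \in \R^d$ with $N \geq 2$ are pairwise distinct, and all ordering cones are proper. Asymptotic notation refers to $N \to \infty$, and its constants depend on $d$ only.

\medskip
We write $[N] = \{1, \ldots, N\}$ and identify a data point with its index. Maps on $[N]$ are treated as vectors and compared componentwise. A weight $w$ is {\em generic} if the $N$ scores are pairwise different. It then {\em induces} the permutation
\[
\pi_w(i) = \#\{j \in [N] \mid w^\top x^j \leq w^\top x^i\}.
\]
The generic weights form the complement of at most $\binom N2$ hyperplanes, and $\pi_w$ is constant on each cell of this complement. Hence at most $N^{2d}$ permutations are induced.

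\section{Cone location depth and cone rankings}
\label{SecRankings}

The first part of the following definition is the cone location depth of \cite[Section 3]{HK21}, evaluated at the data points.

\begin{definition}
The depth vector of a cone $C$ is given by
\[
k_C(i) = \min_{w \in C^+\bs\{0\}} \#\{j \in [N] \mid w^\top x^j \leq w^\top x^i\}.
\]
A ranking is a surjective map $c \colon [N] \to [m]$ for some $m$, and its fibers are called classes. The ranking $c_C$ produced by $C$ is the unique ranking with $c_C(i) \leq c_C(j) \Leftrightarrow k_C(i) \leq k_C(j)$. The maximum of $\#\{c_C \mid C \text{ proper}\}$ over all data sets of $N$ points in $\R^d$ is denoted by $R_d(N)$.
\end{definition}

For a vector $u$ of positive integers, let $W(u)$ be the set of rankings $c \leq u$. For a permutation $\pi$, the size of $W(\pi)$ does not depend on $\pi$. It equals
\[
a_N = \#\{\text{rankings } c \mid \forall i \in [N] \colon c(i) \leq i\}.
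\]
The first values are $1, 2, 5, 16, 63$.

\begin{proposition}
\label{PropBasic}
One has $k_C(i) = \min\{\pi_w(i) \mid w \in \Int C^+ \text{ generic}\}$. Moreover, $c_C \in W(\pi_w)$ for every generic $w \in C^+$.
\end{proposition}

{\sc Proof.} The generic interior weights are dense in $C^+$. A small change of $w$ preserves strict inequalities between scores, so it cannot increase the count in the definition of $k_C(i)$. The second cla im follows from $c_C \leq k_C \leq \pi_w$. \pend

The two main results read as follows.

\begin{theorem}
\label{ThmGlobal}
(1) $R_2(N) = \Theta(N^4)$.

(2) $R_3(N) = \Theta(a_N) = \Theta\big(\sqrt N\,N!/(2\ln 2)^N\big)$.

(3) If $d \geq 4$, then $R_d(N) = \Omega(N^{\max\{d-5,0\}}a_N)$ and $R_d(N) = O(N^{d-3}a_N\log N)$.
\end{theorem}

\begin{theorem}
\label{ThmLocal}
Let $d \geq 3$ and let $C_0, C_1 \subseteq \R^d$ be proper cones with $C_1\bs\{0\} \subseteq \Int C_0$.

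(1) For every data set, the cones $C \subseteq C_0$ produce at most $N!$ depth vectors and at most $a_N$ rankings.

(2) There is a data set with $x^1 \leq_{C_0} \ldots \leq_{C_0} x^N$ such that every integer vector $k$ with $1 \leq k(i) \leq i$ for all $i$ is the depth vector of a cone $C$ with $C_1 \subseteq C \subseteq C_0$. This cone is the intersection of $C_0$ with at most $N$ halfspaces. In particular, both bounds in (1) are attained.
\end{theorem}

The rest of this section concerns the sets $W(u)$ and involves no geometry. The generating function in the next proof is known from the study of excedance sets of permutations, and its coefficients are analyzed in \cite{ALN15}. A derivation is included for completeness.

\begin{proposition}
\label{PropAsymp}
With $\kappa = 2\ln 2$, one has $a_N \sim \sqrt{\pi N}\,N!\,\kappa^{-N-3/2}$.
\end{proposition}

{\sc Proof.} Let $a(m,n)$ count the surjections $c \colon [m+n] \to [m]$ with $c(i) \leq i$ for all $i$. Inclusion-exclusion over the set $V$ of permitted values gives
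\[
a(m,n) = \sum_{V \subseteq [m]} (-1)^{m-\#V}(\#V)^n\prod_{i=1}^m \#(V \cap [i]) = \sum_{j} (-1)^{m-j}\,j!\,S(m,j)\,j^n,
\]
where the Stirling number $S(m,j)$ is the sum of $1^{e_1}\cdots j^{e_j}$ over all $e_1, \ldots, e_j \geq 0$ with sum $m-j$. Therefore,
\[
G(x,y) := \sum_{m,n \geq 0} a(m,n)\frac{x^my^n}{m!\,n!} = \sum_{j \geq 0} (1-e^{-x})^je^{jy} = \frac{e^x}{1-(e^x-1)(e^y-1)}.
\]
Let $g_N(t)$ be the coefficient of $z^N$ in $G(tz,(1-t)z)$. Euler's beta integral yields $a_N = (N+1)!\int_0^1 g_N(t)\,dt$.

For $0<t<1$, the denominator of $G(tz,(1-t)z)$ has exactly one positive zero $\rho(t)$. It satisfies $\rho = \kappa + 2\ln\cosh((t-\frac12)\rho)$, and hence
\[
\rho(t) \geq \kappa + 2\ln\cosh((t-\tfrac12)\kappa), \qquad \rho(t) = \kappa + \kappa^2(t-\tfrac12)^2 + O((t-\tfrac12)^4),
\]
the latter as $t \to \frac12$. The function $G(z/2,z/2) = 1/(2-e^{z/2})$ has only one pole in the disc $|z| \leq 2$, the simple pole $\kappa$. By Rouch\'e's theorem and the residue theorem, $g_N(t) = \gamma(t)\rho(t)^{-N} + O(2^{-N})$ uniformly in a neighborhood of $\frac12$, with $\gamma$ continuous and $\gamma(\frac12) = 1/\kappa$. Outside this neighborhood, the series is uniformly bounded at some $z_0 > \kappa$. Its coefficients are non-negative, so $g_N(t) = O(z_0^{-N})$ there. Laplace's method gives $\int_0^1 g_N(t)\,dt \sim \kappa^{-N-1}\sqrt{\pi/(\kappa N)}$. \pend

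The number of all rankings is asymptotic to $\frac12N!/(\ln 2)^{N+1}$ \cite{FS09}, so $a_N$ is a share of order $\sqrt N\,2^{-N}$ of them. Below, only a cruder estimate is needed. A vector $k$ with $1 \leq k(i) \leq i$ is determined by its ranking and its set of values, hence $a_N \geq N!/2^N$. With $M := \lfloor N/10\rfloor$, this implies
\begin{equation}
\label{EqSmall}
M^N \leq (N/10)^N \leq (e/5)^Na_N.
\end{equation}
For two permutations, define
\[
\Delta(\pi,\pi') = \sum_{i=1}^N \big|\min\{\pi(i),M\} - \min\{\pi'(i),M\}\big|.
\]
The {\em restriction} of a ranking to a subset is obtained by deleting the other points and renumbering the non-empty classes. This does not increase any value.

\begin{lemma}[the overlap lemma]
\label{LemOverlap}
If $N \geq 10$, then
\[
\#\big(W(\pi) \cap W(\pi')\big) \leq e^{-\Delta(\pi,\pi')/N}a_N + NM^N.
\]
\end{lemma}

{\sc Proof.} Let $u \leq u'$ differ in the component $i$ only, and set $\delta = \min\{u'(i),M\} - \min\{u(i),M\}$. We show
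\begin{equation}
\label{EqOneStep}
\#W(u) \leq e^{-\delta/(2M)}\,\#W(u') + M^N.
\end{equation}
One may assume $\delta > 0$, so that $u(i) + \delta \leq M$. Group the rankings by their restriction $c'$ to $[N]\bs\{i\}$. The groups for which $c'$ has fewer than $M$ classes contain at most $M^N$ rankings altogether.

Consider any other group which meets $W(u)$. A member $c$ is determined by $c(i)$ and by whether $i$ is alone in its class, so at most $2u(i)$ members belong to $W(u)$. Adding $i$ to one of the classes $u(i)+1, \ldots, u(i)+\delta$ of $c'$ gives $\delta$ members of $W(u')\bs W(u)$. Within this group, the share of $W(u)$ in $W(u')$ is therefore at most $2u(i)/(2u(i)+\delta) \leq 1-\delta/(2M)$. This proves \eqref{EqOneStep}.

Now pass from $\pi$ to $\min\{\pi,\pi'\}$, one component at a time. The numbers $\delta$ add up to $\Delta(\pi,\pi')/2$, since the two truncated permutations have the same sum. The claim follows from $4M \leq N$. \pend

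\begin{lemma}
\label{LemPrescribed}
Let $\pi$ be a permutation, $i_1, \ldots, i_b$ distinct points with $b < N$, and $y_1, \ldots, y_b$ positive integers. At most $(2b+2)^ba_N/(y_1\cdots y_b)$ rankings $c \in W(\pi)$ satisfy $c(i_\nu) = y_\nu$ for all $\nu$.
\end{lemma}

{\sc Proof.} Let $c'$ be the restriction of such a $c$ to the other $N-b$ points. Then $c$ is determined by $c'$ and by the set of those $y_\nu$ which are not values of $c$ at these other points. So each $c'$ comes from at most $2^b$ rankings. On the other hand, $c'$ extends to an element of $W(\pi)$ if each $i_\nu$ is put into one of its first $\max\{1, y_\nu-b\} \geq y_\nu/(b+1)$ classes. Different $c'$ have different extensions, so at most $(b+1)^ba_N/(y_1\cdots y_b)$ restrictions occur. \pend

\section{The constructions}
\label{SecLower}

In this section, the bivariate case is settled, and Theorem \ref{ThmLocal} and the remaining lower bounds are proved.

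\subsection{Two criteria}

\begin{proposition}
\label{PropPlane}
One has $\frac14\lfloor N/4\rfloor^4 \leq R_2(N) \leq N^2(N-1)^2$.
\end{proposition}

{\sc Proof.} The generic weights form at most $N(N-1)$ open sectors. By Proposition \ref{PropBasic}, $k_C$ is determined by the sectors which meet $\Int C^+$. These are cyclically consecutive, which gives the upper bound.

Let $n = \lfloor N/4\rfloor \geq 1$ and consider the weights $(t,1)$ with $|t| \leq 1$. The first group of data points is
\[
y^i = (0,i), \qquad z^j = \Big(-(n+1),\; n+\frac{j}{n+1}\Big), \qquad i,j \in [n].
\]
Its scores lie in $(-1,2n+2)$. The second group arises by changing the sign of the first coordinate and adding $(0,2n+3)$. The at most three remaining points are placed on the second axis above both groups. Let $C^+$ be generated by $(-s,1)$ and $(t,1)$ with $s,t \in (0,1]$.

Then $y^i$ has depth $i$, and $z^j$ has depth $j+m_j(t)$, where $m_j(t)$ counts the $y^i$ whose score under $(t,1)$ does not exceed that of $z^j$. Comparing $z^j$ with $y^1, \ldots, y^n$, one can read off $\min\{j+m_j(t), n+1\}$ from the ranking. The $n^2$ ties between a $y^i$ and a $z^j$ occur at different values $t \in (0,1)$. So the sum of these minima over $j$ decreases from $n(n+1)$ to $n(n+1)/2$ in steps of one. The second group gives the same number of values as $s$ varies, independently of $t$. Hence there are at least $n^4/4$ rankings. \pend

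\subsection{The lowering step}

For a permutation $\pi$, let $\pi^{\downarrow i}$ be the permutation which gives rank 1 to the point $i$ and keeps the order of all other points.

\begin{lemma}[the lowering lemma]
\label{LemLower}
Let $K_0$ be a proper cone whose non-zero elements are generic and induce $\pi$. For each $i \in [N]$, let $p^i$ be a generic weight which induces $\pi^{\downarrow i}$. Assume that all these weights lie in one open halfspace $\{w \mid w^\top z > 0\}$. Then every integer vector $k$ with $1 \leq k \leq \pi$ is the depth vector of a proper cone $C$. Its dual $C^+$ is generated by $K_0$ and $N$ weights from the convex hull of $K_0 \cup \{p^1, \ldots, p^N\}$.
\end{lemma}

{\sc Proof.} Take $p^0 \in K_0\bs\{0\}$. Every strict inequality between scores which holds for $p^0$ and $p^i$ holds on the segment between them. So the points other than $i$ keep their strict order along this segment, and the rank of $i$ falls from $\pi(i)$ to 1 in steps of one. Choose a generic $w^i$ on the segment with $\pi_{w^i}(i) = k(i)$.

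The convex cone $K$ generated by $K_0$ and $w^1, \ldots, w^N$ has non-empty interior and a compact base in $\{w \mid w^\top z = 1\}$, hence it is proper. Set $C = K^+$. Then $k_C(i) \leq k(i)$ since $w^i \in C^+$.

Conversely, let $\pi(j) < k(i)$. Then $j$ has a smaller score than $i$ under each weight in $K_0\bs\{0\}$ and under $w^i$. The same is true under $w^l$ for $l \neq i$, because there only $l$ is moved, and it is moved down. Thus, it is true on all of $K\bs\{0\}$. There are $k(i)-1$ such points $j$, so $k_C(i) \geq k(i)$. \pend

In particular, every $c \in W(\pi)$ is a depth vector and hence a cone ranking.

\subsection{Three criteria and small changes of the cone}

{\sc Proof of Theorem \ref{ThmLocal}.} (1) Fix a generic $w \in C_0^+$. It belongs to $C^+$ for all $C \subseteq C_0$, so $k_C \leq \pi_w$ and $c_C \in W(\pi_w)$.

(2) Take $z \in \Int C_1$, and let $B_0$ and $B_1$ be the sections of $C_0^+$ and $C_1^+$ with the hyperplane $\{w \mid w^\top z = 1\}$. They are convex bodies in this hyperplane, and $B_0$ lies in the relative interior of $B_1$. Choose a strictly convex body $B \subseteq B_1$ which contains $B_0$ in its relative interior.

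Since $d-1 \geq 2$, there are $N$ distinct points $p^1, \ldots, p^N$ on the relative boundary of $B$. Supporting hyperplanes at these points yield vectors $u^i \in \R^d$ with
\[
(p^i)^\top u^i = 0 \quad \text{and} \quad w^\top u^i > 0 \; \text{ for all } w \in B\bs\{p^i\}.
\]
Set $x^i = A^iu^i$. The numbers $w^\top u^i$ with $w \in B_0$ or $w = p^l$, $l \neq i$, lie between two positive constants. So, if $A$ is large, every $w \in B_0$ induces the identity permutation $\pi$, and $p^i$ induces $\pi^{\downarrow i}$. The first fact shows that the $x^i$ are distinct and increasing with respect to $\leq_{C_0}$. Lemma \ref{LemLower} with $K_0 = C_0^+$ provides the required cones, and they satisfy $C_0^+ \subseteq C^+ \subseteq C_1^+$. \pend

Consequently, $R_d(N) \geq a_N$ for all $d \geq 3$.

\subsection{More criteria}

More rankings are obtained if Lemma \ref{LemLower} applies to many permutations for the same data. As in the classical construction of neighborly polytopes \cite{Gale63}, weights are read as polynomials, and a point is singled out by a double root.

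\begin{proposition}
\label{PropHigh}
If $d \geq 6$, then $R_d(N) = \Omega(N^{d-5}a_N)$.
\end{proposition}

{\sc Proof.} Let $h = d-5$ and $n = \lfloor M/(3h)\rfloor$, with $N$ large. Split the points into clusters $U_1, V_1, \ldots, U_h, V_h$. Each $V_l$ has $n$ points, each $U_l$ with $l<h$ has $2n$ points, and $U_h$ has all remaining ones. The union $U_l \cup V_l$ is called zone $l$.

\medskip {\bf Step 1: the permutations.} For $s \in \{0, \ldots, n-1\}^h$, give the $i$-th point of $U_l$ the height $y = i$ and the $i$-th point of $V_l$ the height $y = i+s_l+\frac12$. Let $\pi_s$ order the points by zone, and within a zone by height. The $i$-th point of $V_l$ then has rank $3n(l-1)+2i+s_l \leq M$, so
\[
\Delta(\pi_s,\pi_{s'}) \geq n\,\|s-s'\|_1.
\]
Since $n = \Theta(N)$, Lemma \ref{LemOverlap} and \eqref{EqSmall} give $\sum_{s'}\#(W(\pi_s) \cap W(\pi_{s'})) = O(a_N)$ for each $s$. By the Cauchy-Schwarz inequality,
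\[
\#\bigcup_s W(\pi_s) \geq \frac{(n^ha_N)^2}{\sum_{s,s'}\#(W(\pi_s) \cap W(\pi_{s'}))} = \Omega(N^ha_N).
\]
It remains to find one data set for which Lemma \ref{LemLower} applies to every $\pi_s$.

\medskip {\bf Step 2: the data.} Let $A \geq 2$ and $0 < \eta \leq A^{-n}/(2N)$. Below, $\asymp$ means equality up to a factor between two positive constants which depend only on $N$ and $d$. The clusters $U_l$ and $V_l$ get the centers $2l-1$ and $2l$. The $i$-th point of a cluster with center $\zeta$ gets the node $t = \zeta+\eta i$. Define
\[
q_s(t) = \prod_{l=1}^h \Big(t-2l+\tfrac12A^{s_l-n}\Big).
\]
The $l$-th factor lies between $\frac12A^{s_l-n}$ and $A^{s_l-n}$ at the nodes of $V_l$. At every other node, its absolute value is between $\frac12$ and $2h$, and its sign does not depend on $s$. Let $\sigma(t)$ be the sign of $q_s$ at the node $t$, and set $\gamma(t) = \sigma(t)(1,t,\ldots,t^{d-1})$. The $i$-th data points of $U_l$ and $V_l$ are
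\[
\eta^{-3l}A^{i}\,\gamma(t) \quad \text{and} \quad \eta^{-3l}A^{i+n+1/2}\,\gamma(t),
\]
respectively, where $t$ is the node of the point.

\medskip {\bf Step 3: the weights.} Identify a polynomial of degree at most $d-1$ with its coefficient vector. Under $q_s$, a point of height $y$ in zone $l$ has the score $\asymp \eta^{-3l}A^y$.

Fix a point $j$. Let $t_j$ be its node and $\zeta_j$ the center of the {\em other} cluster of its zone. The polynomial
\[
p^j(t) = (t-t_j)^2(t-\zeta_j)^2q_s(t)
\]
has degree $h+4 = d-1$. The factor in front of $q_s$ vanishes at $t_j$. It is $\asymp \eta^2$ at all other nodes of the zone of $j$, in both clusters, and it is $\asymp 1$ at the nodes of all other zones.

Different heights within a zone differ by at least $\frac12$. So one can first choose $A$ so large that, within each zone, the non-zero scores under $q_s$ and $p^j$ are ordered by height. Then choose $\eta$ so small that the non-zero scores are ordered by zone. This is possible because passing to the next zone gains a factor $\eta^{-3}$, of which at most $\eta^{-2}$ is lost.

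Now $q_s$ induces $\pi_s$ and $p^j$ induces $\pi_s^{\downarrow j}$. All these weights are positive on $z = x^1+\ldots+x^N$. Lemma \ref{LemLower} applies with a sufficiently narrow cone $K_0$ around $q_s$. \pend

\section{The upper bounds}
\label{SecUpper}

Proposition \ref{PropBasic} immediately gives $R_d(N) \leq N^{2d}a_N$. In this section, the factor $N^{2d}$ is reduced to $O(1)$ for $d=3$ and to $O(N^{d-3}\log N)$ for $d \geq 4$. Throughout, $d \geq 3$.

\subsection{Subspaces which meet the dual cone}

For $d=3$, the following lemma pierces a family of planar convex sets by a bounded number of points, in the spirit of weak $\varepsilon$-nets \cite{ABFK92}. Its main feature is that the subspaces are chosen before the weights $p^\alpha$.

\begin{lemma}[the transversal lemma]
\label{LemTransversal}
There are integers $r$ and $T$, depending only on $d$, with the following property. For any linear forms $f_1, \ldots, f_r$ on $\R^d$ there is a family $\mathcal L$ of at most $T$ linear subspaces of dimension $d-2$ such that, whenever $p^1, \ldots, p^r \in \R^d$ satisfy
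\begin{equation}
\label{EqPattern}
f_\alpha(p^\alpha) = 0 \quad \text{and} \quad f_\beta(p^\alpha) > 0 \quad \text{for all } \alpha \neq \beta,
\end{equation}
the convex cone generated by $p^1, \ldots, p^r$ contains a non-zero element of some $L \in \mathcal L$.
\end{lemma}

{\sc Proof.} By Ramsey's theorem, choose $r$ such that every coloring of the three-element subsets of $[r]$ with four colors has a monochromatic set of size $d+2$. For each $J \subseteq [r]$ with $\#J = d+1$, fix a non-trivial relation $\sum_{\beta \in J}\theta_{J,\beta}f_\beta = 0$. Let $\Lambda$ be the set of all quotients $|\theta_{J,\beta}/\theta_{J,\gamma}|$ of non-zero coefficients. Let $\mathcal L$ consist of the subspaces
\[
\{w \mid f_\alpha(w) = \xi\lambda f_\beta(w),\; f_\gamma(w) = \zeta\mu f_\beta(w)\},
\]
where $f_\alpha, f_\beta, f_\gamma$ are linearly independent, $\lambda, \mu \in \Lambda$ and $\xi, \zeta \in \frac{1}{2d}\Z \cap [0,3d]$. They have dimension $d-2$, and their number is bounded in terms of $d$.

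Assume \eqref{EqPattern}. For distinct $\alpha, \beta, \gamma$, call $\{\beta,\gamma\}$ {\em balanced at} $\alpha$ if
\[
f_\beta(p^\alpha)/f_\gamma(p^\alpha) \in [\lambda/d, \lambda d] \quad \text{for some } \lambda \in \Lambda.
\]
This condition is symmetric in $\beta$ and $\gamma$. If $\alpha \notin J$, then the $d+1$ numbers $\theta_{J,\beta}f_\beta(p^\alpha)$ have sum zero and are not all zero. In absolute value, the largest one is at most $d$ times the second largest. So $J$ contains a pair which is balanced at $\alpha$.

Color a triple $\alpha<\beta<\gamma$ by the answers to two questions: is $\{\beta,\gamma\}$ balanced at $\alpha$, and is $\{\alpha,\beta\}$ balanced at $\gamma$? Take a monochromatic set of size $d+2$. Apply the previous observation to its smallest element and to its largest element, each time with $J$ formed by the other elements. This shows that both answers are yes.

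Fix a triple $\alpha<\beta<\gamma$ in this set. For suitable $\lambda, \mu \in \Lambda$, the map $(f_\alpha/\lambda, f_\beta, f_\gamma/\mu)$ sends positive multiples of $p^\alpha, p^\beta, p^\gamma$ to
\[
(0,1,s), \qquad (y_1,0,y_2), \qquad (t,1,0),
\]
where $s,t \in [1/d,d]$ and $y = (y_1,y_2)$ is a unit vector with positive components. The determinant of these three vectors is $sy_1+ty_2 \geq 1/d$, so $f_\alpha, f_\beta, f_\gamma$ are linearly independent.

The cone generated by the three vectors contains $(\xi,1,\zeta)$ whenever $(\xi,\zeta)$ lies in the half-strip swept out by moving the segment from $(0,s)$ to $(t,0)$ in the direction $y$. This half-strip has width $sy_1+ty_2 \geq 1/d$, and the segment has length at most $2d$. Hence it contains the disc with radius $1/(2d)$ and center $(t/2,s/2)+2dy$. The disc lies in $[0,3d]^2$ and contains a point of $\frac{1}{2d}\Z^2$. The corresponding non-negative combination of $p^\alpha, p^\beta, p^\gamma$ is non-zero and belongs to a member of $\mathcal L$. \pend

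\subsection{The reduction step}

\begin{proposition}
\label{PropReduction}
For every data set there is a linear subspace $L$ of dimension $d-2$ such that
\[
\#\{c_C \mid C \text{ proper}\} \leq O(1)\cdot\#\{c_C \mid L \cap \Int C^+ \neq \emptyset\} + o(a_N).
\]
\end{proposition}

{\sc Proof.} Let $N$ be large, take $r$ and $T$ from Lemma \ref{LemTransversal}, and set $\varepsilon = 10^{-13}$ and $\delta = \varepsilon/(8r^2)$. For each ranking $c$ which occurs, fix a cone $C$ with $c_C = c$ and a generic $w^0 \in \Int C^+$, and write $\pi = \pi_{w^0}$. Let $P$ be the set of pairs $(j,i)$ with $\pi(j) < \pi(i) \leq M$ which are {\em reversed} by some $w \in \Int C^+$, i.e., $w^\top x^j > w^\top x^i$. There are three cases.

\medskip {\bf Case (1):} $\Delta(\pi,\pi_w) > \delta N^2$ for some generic $w \in \Int C^+$. Then $c \in W(\pi) \cap W(\pi_w)$. By Lemma \ref{LemOverlap} and \eqref{EqSmall}, the number of such rankings is at most
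\[
N^{4d}\big(e^{-\delta N}a_N + NM^N\big) = o(a_N).
\]

{\bf Case (2):} $\#P < \varepsilon N^2$. If $\pi(i) \leq M$, then Proposition \ref{PropBasic} gives
\[
0 \leq \pi(i)-k_C(i) \leq \#\{j \mid (j,i) \in P\}.
\]
So these $M$ differences have a sum less than $\varepsilon N^2$. Since $11M \geq N$, the number of possible depth vectors, and hence of rankings, is at most
\[
N^{2d}N^{N-M}\binom{\lfloor\varepsilon N^2\rfloor+M}{M} \leq N^{2d}N^{N-M}(100\varepsilon N)^M \leq N^{2d}(N/10)^N = o(a_N).
\]

{\bf Case (3):} neither of the above holds. For $\alpha = (j,i) \in P$, set $f_\alpha(w) = w^\top(x^i-x^j)$. This form is positive at $w^0$ and negative somewhere in $\Int C^+$. Choose $p^\alpha \in \Int C^+$ with $f_\alpha(p^\alpha) = 0$.

\medskip {\bf Claim.} For each $\alpha \in P$, at most $\#P/(2r^2)$ pairs $\beta \in P$ satisfy $f_\beta(p^\alpha) \leq 0$.

\medskip
All these pairs are reversed by $p^\alpha-\tau w^0$, which lies in $\Int C^+$ for small $\tau>0$. So they are all reversed by one generic $w \in \Int C^+$. They are counted by a truncated form of the Diaconis-Graham inequality \cite{DG77}. Let $\Delta_i$ be the $i$-th summand of $\Delta(\pi,\pi_w)$. A pair $(j,i) \in P$ which is reversed by $w$ satisfies $\pi(i)-\pi(j) \leq \Delta_i+\Delta_j$. Charge it to the member with the larger summand. A point $i$ is then charged only for partners whose $\pi$-rank is within $2\Delta_i$ of its own, so at most $4\Delta_i$ times. The total is at most $4\delta N^2 \leq \#P/(2r^2)$, which proves the claim.

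By the claim, $r$ independent uniformly chosen elements of $P$ satisfy \eqref{EqPattern} with probability at least $\frac12$. So \eqref{EqPattern} holds for at least $\frac12\varepsilon^rN^{2r}$ of the at most $N^{2r}$ sequences of $r$ ordered pairs of data points. By averaging, one such sequence serves a share of at least $\frac12\varepsilon^r$ of all rankings in Case (3). Its linear forms do not depend on the ranking. Lemma \ref{LemTransversal} now yields one subspace $L$ which meets $\Int C^+$ for a share of at least $\varepsilon^r/(2T)$ of the rankings in Case (3). \pend

\subsection{Counting along a subspace}

Let $\ell_1, \ldots, \ell_N$ be affine functions on an affine space of dimension $D$. If their values at $v$ are pairwise different, then $v$ is called generic, and $\pi_v$ denotes the permutation of their ranks.

A {\em block} is a set of at least two indices. The {\em excess} of a family of disjoint blocks $I$ is $\sum_I(\#I-1)$. The functions are {\em in general position} if the following holds for every such family, with excess $m$: the points at which the functions within each block agree form a flat of dimension $D-m$, and no such point exists if $m>D$. This property is generic. It passes to subfamilies, and it passes to the functions outside a block if they are restricted to the flat of that block.

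The blocks {\em at} $v$ are the maximal sets of at least two functions with a common value at $v$. The {\em level} of such a block is one plus the number of functions with a smaller value. A point is a {\em vertex} if its blocks have excess $D$, and its {\em mass} is the product of the reciprocals of their levels. Let $S_D(N)$ be the largest total mass of the vertices for at most $N$ functions in general position. Thus, $S_0(N) = 1$.

The next proof uses the following case of Matou\v{s}ek's shallow cutting lemma \cite{Matousek92}. For $N$ non-vertical hyperplanes in $\R^{D+1}$ and $1 \leq k \leq N$, the set of points with at most $k$ hyperplanes below them can be covered by $O((N/k)^{\lceil D/2\rceil})$ possibly unbounded simplices, the interior of each being met by at most $k$ hyperplanes.

\begin{lemma}
\label{LemMass}
For fixed $D \geq 1$, one has $S_D(N) = O(N^D\log N)$.
\end{lemma}

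{\sc Proof.} Let $K \leq 2N$ be a power of two, and consider a vertex whose highest block has a level in $(K/2,K]$. There are at most $k = \min\{K+D,N\}$ functions up to and including this block. For all points of some non-empty open subset of $\R^{D+1}$, the graphs of exactly these functions pass below the point. This open set meets the interior of a simplex of the shallow cutting. At most $2k$ graphs pass below an interior point of that simplex. Hence the functions in question all belong to one of $O((N/K)^{\lceil D/2\rceil})$ subfamilies of size $O(K)$, which do not depend on the vertex.

In such a subfamily, there are $O(K^m)$ choices for a highest block of size $m$, where $2 \leq m \leq D+1$. This block contributes a factor of at most $2/K$ to the mass. On its flat, which has dimension $D-m+1$, the point is a vertex for the remaining functions of the subfamily, with the same lower blocks and the same levels. Therefore,
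\[
S_D(N) \leq O(1)\sum_K (N/K)^{\lceil D/2\rceil}\sum_{m=2}^{D+1}K^{m-1}S_{D-m+1}(O(K)).
\]
For $D=1$, each of the $O(\log N)$ values of $K$ contributes $O(N)$. For $D \geq 2$, one has $\lceil D/2\rceil \leq D-1$. By induction, $K$ then contributes $O(N^{D-1}K\log N)$, and the sum over $K$ is geometric. \pend

\begin{proposition}
\label{PropUnion}
For fixed $D \geq 1$ and any $N$ affine functions on $\R^D$, the union of the sets $W(\pi_v)$ over all generic $v$ has $O(N^Da_N\log N)$ elements.
\end{proposition}

{\sc Proof.} Choose a simplex $\Sigma$ whose interior contains a generic point for each permutation which occurs. A small perturbation of the functions preserves the permutations at these points. So one may assume general position on the affine hull of every face of $\Sigma$.

For a ranking $c$ in the union, let $F$ be the closure of the set of generic points $v' \in \Int\Sigma$ with $c \leq \pi_{v'}$. Let $v \in F$ be an extreme point of the convex hull of $F$. It lies in the relative interior of a face of $\Sigma$, of dimension $D'$, say. Choose a generic $v' \in \Int\Sigma$ with $c \leq \pi := \pi_{v'}$, so close to $v$ that $\pi$ refines the order at $v$. Call a block at $v$ {\em tight} if $c(i)$ exceeds its level for some member $i$.

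\medskip {\bf Claim.} The tight blocks have excess $D'$.

\medskip
Otherwise, there is a direction $y \neq 0$ parallel to the face along which all tight blocks stay tied. For small $\tau, \sigma > 0$, the points $v \pm \tau y+\sigma(v'-v)$ lie in $\Int\Sigma$. At these points, all strict inequalities valid at $v$ persist, and each tight block is strictly ordered as in $\pi$. Consider any generic point sufficiently near one of them. There, a member $i$ of a non-tight block has a rank of at least the level of its block, hence at least $c(i)$. Every other index $i$ has the rank $\pi(i) \geq c(i)$. Letting $\sigma \to 0$ gives $v \pm \tau y \in F$. This contradicts the choice of $v$ and proves the claim.

By general position, $v$ is therefore a vertex in the affine hull of its face, and all its blocks are tight. Given $v$, there are $O(1)$ possibilities for $\pi$. In each block, there are also $O(1)$ possibilities for a member $i$ whose value $c(i)$ exceeds the level, and for this value, since $c(i) \leq \pi(i)$ exceeds the level by at most $D$. By Lemma \ref{LemPrescribed}, the number of rankings which lead to $v$ is at most $O(a_N)$ times the mass of $v$. Summing over the faces of $\Sigma$ and using Lemma \ref{LemMass} completes the proof. \pend

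{\sc Proof of Theorem \ref{ThmGlobal}.} Part (1) is Proposition \ref{PropPlane}. The lower bounds in (2) and (3) follow from Theorem \ref{ThmLocal} and Proposition \ref{PropHigh}, and the order of $a_N$ from Proposition \ref{PropAsymp}.

For the upper bounds, take $L$ from Proposition \ref{PropReduction} and fix a basis of $L$. Each non-zero element of $L$ has a positive multiple with some coordinate equal to $\pm1$. Such vectors form $2(d-2)$ affine spaces of dimension $D = d-3$. For each of the finitely many rankings $c_C$ with $L \cap \Int C^+ \neq \emptyset$, pick one such cone and a point $v \in \Int C^+$ in one of these spaces.

Fix a generic weight $w^*$. For one sufficiently small $\tau>0$, all the weights $v+\tau w^*$ are generic and lie in the respective cones $C^+$. By Proposition \ref{PropBasic}, $c_C \in W(\pi_v)$, where $\pi_v$ refers to the affine functions $\ell_i(v) = (v+\tau w^*)^\top x^i$. If $d=3$, the affine spaces are two points, and there are at most $2a_N$ such rankings. If $d \geq 4$, there are $O(N^{d-3}a_N\log N)$ by Proposition \ref{PropUnion}. \pend

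\section{Examples}
\label{SecEx}

\begin{example}
An explicit trivariate data set with at least $a_N$ rankings is
\[
x^i = 5^i(1,i,i^2), \qquad i \in [N].
\]
The weight $(1,0,0)$ induces the identity. Under $p^j = (j^2,-2j,1)$, the point $x^i$ has the score $5^i(i-j)^2$. This is zero for $i=j$, and it is positive and strictly increasing along the other indices. Hence Lemma \ref{LemLower} applies with $z = x^1+\ldots+x^N$. By Theorem \ref{ThmGlobal} (2), no data set in $\R^3$ exceeds this one by more than a constant factor.
\end{example}

\begin{example}
The student data in \cite[Example 5.5]{HK21} comprise $42$ persons. With two criteria, $42$ distinct points have fewer than $3\cdot10^6$ cone rankings by Proposition \ref{PropPlane}. With three criteria, suitable $42$ points have at least $42!/2^{42} > 10^{38}$.
\end{example}

\begin{example}
Suppose that a cone is to be fitted to a given ranking of $m$ of the data points, for instance to past decisions. Take $d=3$, $C_0 = \R^3_+$, a cone $C_1$ as close to $C_0$ as desired, and the data from Theorem \ref{ThmLocal} (2). Let $m = \lceil N/2\rceil$. Each of the $m$ best points has an index of at least $m$, so they can be given arbitrary depths in $[m]$. Hence {\em every} ranking of these points is reproduced by a cone between $C_1$ and $\R^3_+$, although all three criteria agree on their order.

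No data set allows a larger $m$ with cones $C \subseteq C_0$. Indeed, each of the $m$ points must be able to have a depth of at least $m$. It therefore needs a rank of at least $m$ under a fixed generic $w \in C_0^+$, which forces $m \leq N-m+1$. In the plane, the same property requires $m! \leq N^4$, so $m = O(\log N/\log\log N)$.
\end{example}

\section{Conclusions}

The special role which \cite{HK21} assigns to bivariate data also shows in the dependence of the ranking on the cone. With two criteria, all cone rankings can be listed and compared in polynomial time. With three criteria, the list can have length of order $\sqrt N\,N!/(2\ln 2)^N$, and a cone close to the componentwise order may fit any prescribed ranking of half of the data.

These are worst-case statements. The coordinates in the constructions for $d \geq 3$ grow exponentially with $N$, the cones use up to $N$ additional facets, and nothing is claimed about random samples or about cones with a fixed number of facets. The order of $R_d(N)$ is settled only for $d \leq 3$. The upper and lower bounds differ by a factor of order $N\log N$ for $d=4$ and of order $N^2\log N$ for $d \geq 5$.

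\end{document}
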